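\documentclass[a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\id}{{\rm id}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\begin{document}
\title[Drift Estimation from Short Copies of a Fractional SDE]{On the Minimax Estimation of the Drift Function from Short Copies of a Fractional SDE with Unknown Past}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We observe on $[0,T]$, $T\le 1$, $N$ independent copies of the solution of the scalar equation $dX_t=(b_0(X_t)+g_t)dt+dB_t$, where $B$ is a fractional Brownian motion of Hurst index $H\in(1/2,1)$. The initial condition depends in an unknown way on the past of $B$, and $g$ is an unobserved adapted input with uniformly smooth paths. The drift $b_0$ is Lipschitz, dissipative on the estimation interval and $\beta$-H\"older ($\beta\ge3$) on a neighborhood of it, where the marginal densities of $X$ are bounded from above and below. We prove that the minimax quadratic risk for $b_0(x)-b_0(0)$, $x\neq0$, is of order
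$1\wedge[(NT^4)^{-1}+(NT)^{-2\beta/(2\beta+1/H-1)}]$,
up to a logarithmic factor in the first term. So, up to logarithms, the critical horizon is $N^{-1/4}$ for every $H\in(1/2,1)$. The lower bound already holds with $g=0$. The estimator only requires Riemann integrals of the paths, a ridge regression and the solution of a quadratic equation.
\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}\label{sec_intro}
Let $X$ be the solution of
\begin{equation}\label{main_equation}
X_t=X_0+\int_0^t(b_0(X_r)+g_r)dr+B_t\ ;\ t\in[0,T],
\end{equation}
where $T\in(0,1]$, $B$ is a two-sided fractional Brownian motion of Hurst index $H\in(1/2,1)$, and $b_0$ is an unknown Lipschitz function. The joint distribution of $X_0$ and of the past of $B$ is unknown, so $X_0$ is a generalized initial condition in the sense of Hairer \cite{H05}. The input $g$ is an unobserved smooth adapted process, possibly zero. Our purpose is to estimate $b_0$ from $N$ independent copies of $X$, each one having its own past and its own input. Since a constant can be moved from $b_0$ to $g$, the target is $b_0(x)-b_0(0)$.

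For $g=0$, drift estimation from one long path has been studied in Kleptsyna and Le Breton \cite{KL02}, Neuenkirch and Tindel \cite{NT14}, Hu et al. \cite{HNZ19} and Panloup et al. \cite{PTV20} in the parametric case, and in Saussereau \cite{S14} and Comte and Marie \cite{CM19} in the nonparametric case.

For independent copies, Comte and Marie \cite{CM21} extended the projection estimator of Comte and Genon-Catalot \cite{CGC20} by means of Skorokhod's integral. With the trigonometric basis, the variance bound $m^3/N$ leads to the rate $N^{-2\beta/(2\beta+3)}$, but Skorokhod's integral depends on $b_0$ and cannot be calculated. Calculable approximations are given in Marie \cite{M23a} and Amorino et al. \cite{ACM25,ANS25} for parametric drifts. The nonparametric ones, due to Marie \cite{M23b} and, for particle systems, to Amorino et al. \cite{AOS26}, let $T$ tend to $0$. Random effects with a known time profile are considered in El Omari et al. \cite{EEF19}, where the target is their density.

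Our starting point is \cite{M23b}. There, $X_0$ is allowed to depend on the past of the noise, as it must if the system was running before the observation began, and the question of the compromise between $N$ and $T$ is raised. These two features interact. On a short window, the memory of the noise looks like a drift, and it is correlated with the position. For this reason, the fixed point estimator of \cite{M23b} tends to $0$ rather than to $b_0$ (see the final remarks). So, can $b_0$ be separated from an unknown past at all, and how long must the copies be?

We answer both questions. Let $\Sigma_T$ be the class of models of Assumption \ref{model}: locally, $b_0$ is $\beta$-H\"older with $\beta\ge3$ and dissipative, the marginal densities of $X$ are locally bounded from above and below, and each derivative of $g$ is bounded. Theorem \ref{upper_bound} provides a calculable estimator $\widetilde b$ and $\kappa>0$ such that, uniformly on $\Sigma_T$, $T\in(0,1]$ and $x\in[-1,1]$,
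\begin{equation}\label{intro_bound}
\E\big[(\widetilde b(x)-b_0(x)+b_0(0))^2\big]\lesssim
\frac{\log(N)^{\kappa}}{NT^4}+(NT)^{-\frac{2\beta}{2\beta+1/H-1}}.
\end{equation}
Theorem \ref{lower_bound} shows that if the class is large enough and $x\ne0$, then no estimator improves either term (truncated at $1$), apart from the logarithm, even when $g=0$. This has two consequences on $\Sigma_T$:
\begin{itemize}
\item Uniform consistency requires $NT^4\to\infty$, and holds if $NT^4/\log(N)^\kappa\to\infty$. By comparison, $NT^{2-2H}\to\infty$ is enough when $g=0$ and $X_0$ is independent of $B$.
\item For fixed $T$, the minimax rate is exactly $N^{-2\beta/(2\beta+1/H-1)}$. It is faster than the usual rate $N^{-2\beta/(2\beta+1)}$, although every copy carries an infinite-dimensional nuisance which may be correlated with its noise.
\end{itemize}

Here is the heuristic behind the exponent $4$. Relative to the noise, the drift acts on a window of length $T$ through $b_0(X_0)T^{1-H}$, then $b_0'(X_0)T$, then $b_0''(X_0)T^{1+H}$ and $b_0'(X_0)^2T^2$. The past can imitate the first two effects, but not the last two. Accordingly, our estimator has two stages. We apply filters which remove the past and the input. Linear estimating equations then give the curvature of $b_0$, thanks to a coefficient proportional to $\sin(2\pi H)$, which vanishes for the Brownian motion. They give no usable information on the average slope of $b_0$, which is found as the smaller root of a quadratic equation.

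Several ingredients are borrowed. Forward filtering with lagged instruments, and quadratic moment conditions, come from dynamic panel data (Arellano and Bover \cite{AB95}, Ahn and Schmidt \cite{AS95}). Filters with vanishing moments are classical for fractional processes (Istas and Lang \cite{IL97}), and ours are modeled on Stieltjes' example of a function whose moments are all zero. Matching the second moment of the residuals is the idea of \cite{NT14}. Short-time expansions of conditional moments of fractional SDE were studied by Darses and Nourdin \cite{DN08}.

Section \ref{sec_filters} presents the model and the filters. Section \ref{sec_auxiliary} is devoted to an auxiliary estimator which uses the true average slope, Section \ref{sec_upper} to the calculable estimator, and Section \ref{sec_lower} to the lower bound.

\section{Basics on the model and on innovation filters}\label{sec_filters}
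Set $\alpha:=H-1/2$, $s:=\alpha/H\in(0,1/2)$, $I:=[-1,1]$ and $J:=[-3,3]$. Let $W$ be a two-sided Brownian motion for a filtration $(\mathcal F_t)_{t\in\R}$: its increments before $t$ are $\mathcal F_t$-measurable, and its increments after $t$ are independent of $\mathcal F_t$. The filtration may be larger than that of $W$. The noise is given by the Mandelbrot-Van Ness formula
\begin{equation}\label{MVN}
B_t=\mathfrak c_H\int_{\R}((t-r)_+^{\alpha}-(-r)_+^{\alpha})dW_r,\quad{\rm with}\quad\E(B_1^2)=1.
\end{equation}
Fix $\beta\ge3$, $L\ge1$ and any sequence $(L_k)_{k\in\mathbb N}$ of nonnegative numbers. We denote by $\Sigma_T$ the class of the models (\ref{main_equation}) which fulfill the following assumption.

\begin{assumption}\label{model}
\
\begin{enumerate}
\item $b_0\in C^1(\R)$, $|b_0(0)|\vee\|b_0'\|_\infty\vee\|b_0\|_{C^\beta(J)}\le L$, and $b_0'\le-1/L$ on $I$.
\item $X_0$ is $\mathcal F_0$-measurable. The process $g$ is adapted, has $C^\infty$ paths, and $\|g^{(k)}\|_\infty\le L_k$ for every $k\in\mathbb N$.
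\item For every $t\in[0,T]$, the distribution of $X_t$ has on $J$ a density with values in $[1/L,L]$.
\end{enumerate}
\end{assumption}

\begin{example}\label{examples}
Under Conditions (1) and (2), Condition (3) holds, after increasing $L$, in the following situations:
\begin{enumerate}
\item $g=0$, $\sup_\R b_0'<0$ and $X$ is the stationary solution (Li et al. \cite{LPS23}, Theorem 1.1).
\item $g=0$ and the solution was started from a deterministic point at a fixed negative time (\cite{LPS23}, Theorem 1.3).
\item $X_0$ is standard Gaussian and independent of $(W,g)$. Indeed, given $(W,g)$, the derivative of $X_0\mapsto X_t$ lies between $e^{-\|b_0'\|_\infty}$ and $e^{\|b_0'\|_\infty}$, and the preimage of $J$ is bounded by a constant times $1+\sup_{[0,1]}|B|$.
\end{enumerate}
A typical input is $g_t=\int k(t-r)c_rdr$, where $k\in C_c^\infty((0,\infty))$ and $c$ is any bounded progressively measurable control.
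\end{example}

Let $\mathfrak F\chi(\omega):=\int e^{-i\omega u}\chi(u)du$ and $G(z):=\exp(-z^{1/2}-z^{-1/2})$, with principal branches. For $k\in\mathbb Z$, define $\chi_k$ and $\psi_k$ by
\[
\mathfrak F\chi_k(\omega):=\mathfrak c_0(-i\omega)^{-k}G(i\omega)
\quad{\rm and}\quad
\mathfrak F\psi_k(\omega):=\frac{(-i\omega)^{\alpha}}{\mathfrak c_H\Gamma(1+\alpha)}\mathfrak F\chi_k(\omega),
\]
where $\mathfrak c_0>0$ is such that $\|\chi_0\|_2=1$.

\begin{lemma}\label{filters}
\
\begin{enumerate}
\item The functions $\chi_k$ and $\psi_k$ are real Schwartz functions whose moments are all zero. Moreover, $\chi_k'=-\chi_{k-1}$, $\psi_k'=-\psi_{k-1}$ and $\psi_k(u)=O(e^{-c|u|^{1/3}})$ for some $c>0$.
\item $\chi_k=0$ on $(-\infty,0]$, and $\int\psi_{k-1}(u)B_udu=\int\chi_kdW$.
\item There exists $a>0$ such that the smooth, even and bounded function
\[
\mu(z):=\int_\R\psi_0(u)\E[\cos(B_{-a})\cos(zB_u)]du
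\]
satisfies $\mu(0)=0$ and $\mu''(0)\ne0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The Fourier transforms are Hermitian Schwartz functions which are flat at $0$. This gives everything but the decay. Write $\psi_k(u)=\pi^{-1}{\rm Re}\int_0^\infty e^{i\omega u}\mathfrak F\psi_k(\omega)d\omega$ and move the contour to $\omega=re^{\pm i\pi/4}$, with the sign of $u$. The integrand is then bounded by a constant times $r^{\alpha-k}\exp(-c(r|u|+r^{1/2}+r^{-1/2}))$, and $r|u|+r^{-1/2}\ge|u|^{1/3}$.

(2) For $u<0$, move the contour to $\omega=-ir$ in the same formula for $\chi_k$. The integral becomes purely imaginary, so $\chi_k(u)=0$. By (\ref{MVN}), $\int\psi_{k-1}(u)B_udu$ is the Wiener integral of $r\mapsto\mathfrak c_H\alpha\int\psi_k(u)(u-r)_+^{\alpha-1}du$, whose Fourier transform is $\mathfrak c_H\Gamma(1+\alpha)(-i\omega)^{-\alpha}\mathfrak F\psi_k=\mathfrak F\chi_k$.

(3) For $\lambda>0$, the Fourier transform of $|u|^\lambda$ is $-2\Gamma(1+\lambda)\sin(\pi\lambda/2)|\omega|^{-1-\lambda}$ away from $0$. By Parseval's formula and the contour $\omega=-ir$,
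\[
\int\psi_0(u)|u|^\lambda du=-\mathfrak c_\lambda\sin\Big(\frac{\pi\lambda}{2}\Big)\cos\Big(\pi\Big(\frac\lambda2-\alpha\Big)\Big)\quad{\rm with}\quad\mathfrak c_\lambda>0.
\]
This is $0$ for $\lambda=2H$, and $\mathfrak c_{4H}\sin(2\pi H)\sin(\pi H)\ne0$ for $\lambda=4H$. Let $c_a(u):=\E(B_{-a}B_u)$. Since $\E[\cos(B_{-a})B_u^2]=e^{-a^{2H}/2}(|u|^{2H}-c_a(u)^2)$, we get $\mu''(0)=e^{-a^{2H}/2}\int\psi_0c_a^2$. Uniformly in $u\in\R$,
\[
c_a(u)=\tfrac12|u|^{2H}-Ha^{2H-1}u-H\alpha a^{2H-2}u^2+O(a^{2H-3}|u|^3).
\]
As $\psi_0$ annihilates polynomials,
\[
\int\psi_0c_a^2=\frac14\int\psi_0(u)|u|^{4H}du-Ha^{2H-1}\int\psi_0(u)u|u|^{2H}du+o(1)
\]
when $a\to\infty$. This quantity either diverges or has a nonzero limit.
\end{proof}

From now on, $a$ is fixed, as well as $z_0>0$ such that $\mu\neq0$ on $(0,2z_0]$.

\medskip\noindent
{\bf Notations:}
\begin{itemize}
\item The following exponents only depend on $H$ and $\beta$:
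\[
\varepsilon:=\frac{1-H}{5(2\beta H+1-H)},\quad p:=\frac{3}{H\varepsilon},\quad q:=\frac{6p+21}{s},\quad\gamma\in\Big(\frac{H}{3H+1},\frac14\Big).
\]
\item $\ell:=\log N$, $R:=2^{j_0}\in[\ell^q,2\ell^q)$ with $j_0\in\mathbb N$, $\Lambda:=R^{4/(1-H)}$ and $m:=\lfloor N^\gamma\rfloor$.
\item The time and space scales are
\[
\delta:=\frac{T}{3\Lambda}\wedge N^{-\varepsilon},\quad\rho:=\delta^H,\quad\rho_j:=2^{-j}\rho,\quad\delta_j:=\rho_j^{1/H},
\]
and $n$ is the smallest integer such that $m\rho_n\le z_0/2$. Note that $2^{js}\delta_j^\alpha=\delta^\alpha$.
\item $u\lesssim v$ means $u\le\mathfrak cv$, with $\mathfrak c$ only depending on $H,\beta,L$ and $(L_k)$. Next, $u\preceq v$ means $u\lesssim\ell^cv$, with $c$ only depending on $H$ and $\beta$. A quantity is $O(N^{-\infty})$ if it is $O(N^{-k})$ for every $k$. An event holds with overwhelming probability (w.o.p.) if its complement has probability $O(N^{-\infty})$. All these bounds are uniform in $T$ and on $\Sigma_T$.
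\end{itemize}
Until Theorem \ref{upper_bound}, $N$ is large and $NT^4\ge\ell^\kappa$, where $\kappa$ is a large constant only depending on $H$ and $\beta$. In particular,
\[
N^{-1/4}\le\delta\le N^{-\varepsilon},\quad\rho^{-1}=o(m),\quad\rho_n\asymp m^{-1},\quad\delta_n\ge N^{-1/2}\quad{\rm and}\quad n\lesssim\ell.
\]
So, any positive power of $\delta$ absorbs any power of $\ell$.

Consider the event
\[
\Omega_N:=\{|B_{t'}-B_t|\le\ell(1+|t'|)(|t'-t|\vee N^{-1})^H\ ;\ \forall t\in[0,1],\ \forall t'\in\R\}.
\]
It bounds by $\ell$ a Gaussian family whose variances are at most $1$ and whose expected supremum is $O(\ell^{1/2})$, by the modulus of continuity of $B$. By Gaussian concentration, $\Omega_N$ holds w.o.p. On $\Omega_N$, if $X$ visits $J$, then Gr\"onwall's lemma gives $\sup_{[0,T]}|X|\lesssim\ell$, and so
\begin{equation}\label{frozen}
|X_{t'}-X_t-(B_{t'}-B_t)|\lesssim\ell|t'-t|\ ;\ \forall t,t'\in[0,T].
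\end{equation}
For $j\in\{0,\dots,n\}$ and $t\in\mathbb T:=[T/3,2T/3]$, set $\Omega_{N,t}:=\Omega_N\cap\{|X_t|\le5/2\}$,
\[
\Delta_u:=\frac{X_{t+\delta_ju}-X_t}{\rho_j},\quad
\Delta_u^B:=\frac{B_{t+\delta_ju}-B_t}{\rho_j},\quad
\xi_{j,t}^k:=\delta_j^{-1/2}\int\chi_k\Big(\frac{r-t}{\delta_j}\Big)dW_r
\]
and
\[
\zeta_{j,t}^k(h):=\int_{-\ell^4}^{\ell^4}\psi_k(u)(h(X_{t+\delta_ju})-h(X_t))du.
\]
Our two basic statistics are $\zeta_{j,t}(h):=\zeta_{j,t}^0(h)$ and $y_{j,t}:=\delta_j^{-1}\zeta_{j,t}^{-1}(\id)$, where $\id(x):=x$. The indices $j,t$ are dropped when they are fixed. On $\Omega_{N,t}$, for $|u|\le\ell^4$,
\begin{equation}\label{increments}
|\Delta_u|\lesssim\ell(1+|u|),\quad|\Delta_u-\Delta_u^B|\lesssim\ell^5\delta^{1-H}\quad{\rm and}\quad X_{t+\delta_ju}\in J.
\end{equation}
By Lemma \ref{filters}, $\xi^k=\int\psi_{k-1}(u)\Delta^B_udu$, so $|\xi^k|\lesssim\ell$ on $\Omega_N$. The vector $(\xi^0,\xi^1,\xi^2)$ is centered, Gaussian and {\it independent of} $\mathcal F_t$. Integrations by parts give
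\begin{equation}\label{covariances}
\E[(\xi^0)^2]=1,\quad\E(\xi^0\xi^1)=0\quad{\rm and}\quad\E[(\xi^1)^2]=-\E(\xi^0\xi^2)=\|\chi_1\|_2^2=:\mathfrak k>0.
\end{equation}

\begin{lemma}\label{expansions}
On $\Omega_{N,t}$,
\begin{align}
y_{j,t}&=\zeta_{j,t}(b_0)+\rho_j\delta_j^{-1}\xi^0_{j,t}+O(N^{-\infty}),\label{regression}\\
\zeta_{j,t}(\id)&=\rho_j\xi^1_{j,t}+\delta_j\rho_jb_0'(X_t)\xi^2_{j,t}+O(\ell^2\delta_j\rho_j^2).\label{identity}
\end{align}
\end{lemma}

\begin{proof}
By Lemma \ref{filters}.(1), the truncation at $|u|=\ell^4$ only produces $O(N^{-\infty})$ errors. For every $i\in\mathbb N$, Taylor's formula and the vanishing moments give
\[
\int_{-\ell^4}^{\ell^4}\psi_k(u)g_{t+\delta_ju}du=O(N^{-\infty})+O(L_i\delta^i).
\]
So, this integral is $O(N^{-\infty})$. By Equation (\ref{main_equation}) and an integration by parts,
\[
\zeta^{k-1}(\id)=\rho_j\xi^k+\delta_j\zeta^k(b_0)+O(N^{-\infty}).
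\]
The case $k=0$ is (\ref{regression}). By (\ref{increments}), $\zeta^1(b_0)=b_0'(X_t)\zeta^1(\id)+O(\ell^2\rho_j^2)$ and $\zeta^2(b_0)=O(\ell\rho_j)$. Since $\delta_j\le\rho_j$, the cases $k=1,2$ give (\ref{identity}).
\end{proof}

We also need Bernstein's inequality in Hilbert spaces (see Pinelis \cite{P94}). If $\overline V$ is the mean of $N$ independent copies of $V$, with $\|V\|\le v_1$ and $\E\|V\|^2\le v_2^2$, then with probability at least $1-2e^{-\ell^2}$,
\begin{equation}\label{Bernstein}
\|\overline V-\E(V)\|\lesssim\ell v_2N^{-1/2}+\ell^2v_1N^{-1}.
\end{equation}
When $V$ is only bounded on $\Omega_N$, we apply it to $V\mathbf 1_{\Omega_N}$. In each case $\E\|V\|^2$ is at most polynomial in $N$, so this truncation changes the expectation by $O(N^{-\infty})$.

\section{A risk bound on the auxiliary estimator $\widehat b_{\theta_0}$}\label{sec_auxiliary}
Let $K(x):=(1-|x|)_+$, and define the average slope of a function $h$ by
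\[
\nu(h):=\int Kh'=\int_0^1h-\int_{-1}^0h.
\]
Set $\theta_0:=\nu(b_0)$. Let $\mathcal S_m$ be the space of the real $2\pi$-periodic trigonometric polynomials $h$ of degree at most $m$ such that $\nu(h)=0$, and let $\|.\|_\circ$ be the norm of $\mathbb L^2([-\pi,\pi])$. Consider also
\[
w(x):=\Big(1+\frac{{\rm dist}(x,I)}{\rho}\Big)^{-p}\quad{\rm and}\quad K_j(x):=\frac{R^4}{\rho_j}K\Big(\frac{R^4x}{\rho_j}\Big).
\]
With a family $V=(V_{j,t})$ of random variables, we associate the element $\mathbb M(V)$ of the Hilbert space $\mathbb H:=\mathbb L^2([-2,2])^{n+1}$ given by
\[
\mathbb M(V)_j(x):=2^{js}w(x)\frac3T\int_{\mathbb T}K_j(X_t-x)\cos\Big(\frac{X_{t-a\delta_j}-X_t}{\rho_j}\Big)V_{j,t}dt.
\]
The factor in front of $V_{j,t}$ is $\mathcal F_t$-measurable, so it is an instrument for the regression (\ref{regression}).

We write the sample size as $2N$, which only affects constants. Let $\widehat y$ and $\widehat Ah$ be the empirical means of $\mathbb M(y)$ and $\mathbb M(\zeta(h))$ over $X^1,\dots,X^N$, and let $Ah:=\E[\mathbb M(\zeta(h))]$. The ridge regression
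\[
\widehat\Pi\mathbf u:=\arg\min_{h\in\mathcal S_m}\{\|\mathbf u-\widehat Ah\|^2+N^{-2}\|h\|_\circ^2\}\ ;\ \mathbf u\in\mathbb H
\]
is a linear map. For every $\theta\in\R$, set
\[
\widehat b_\theta:=\theta\,\id+\widehat\Pi(\widehat y-\theta\widehat A\,\id).
\]
This section studies $\widehat b_{\theta_0}$, in which only the real number $\theta_0$ is unknown.

\medskip\noindent
{\bf Notations:}
\begin{itemize}
\item $\|h\|_w:=\|wh\|_{\mathbb L^2(\R)}$ and $\|h\|_A^2:=\|Ah\|^2+N^{-2}\|h\|_\circ^2$.
\item $\Theta(\rho_jD)$ is the Fourier multiplier $e^{i\omega x}\mapsto\Theta(\rho_j\omega)e^{i\omega x}$.
\item $S_j:=\phi(\rho_jD)$, where $\phi$ is smooth, even, equal to $1$ on $[-z_0/2,z_0/2]$ and supported in $[-z_0,z_0]$.
\item For $h\in\mathcal S_m$ and $j\in\mathbb N$,
\[
h_j:=S_jh,\quad e_j:=\rho_j^2\|h_j''\|_w,\quad\overline e_j:=\sum_{k\ge j}e_k\quad{\rm and}\quad|h|_*^2:=\sum_{j=0}^n4^{js}e_j^2.
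\]
\end{itemize}
The weight varies slowly:
\begin{equation}\label{slow}
w(x)\le(1+|x-x'|/\rho)^pw(x').
\end{equation}
For $\Theta\in C_c^\infty(\R)$, $\Theta(\rho_jD)$ is the convolution with a Schwartz kernel at scale $\rho_j\le\rho$. So, by (\ref{slow}) and Young's inequality,
\begin{equation}\label{multiplier}
\|\Theta(\rho_jD)h\|_w+\rho_j^{1/2}\|w\Theta(\rho_jD)h\|_\infty\le\mathfrak c_{\Theta,p}\|h\|_w.
\end{equation}
Still by (\ref{slow}), and since $\|K_j\|_2\preceq\rho_j^{-1/2}$,
\begin{equation}\label{crude}
\|\mathbb M(V)\|\preceq\max_{j\le n}\sup_{t\in\mathbb T}\rho_j^{-1/2}2^{js}w(X_t)|V_{j,t}|\mathbf 1_{|X_t|\le5/2}.
\end{equation}

\begin{lemma}\label{weighted}
For every $h\in\mathcal S_m$ and $k\in\mathbb N$,
\begin{gather}
\sum_{j\ge0}4^{js}\overline e_j^2\lesssim|h|_*^2,\label{Hardy}\\
\|h-h_k\|_w+\rho_k^2\sup_Jw|h_k'|+\rho_k^3\|h_k^{(3)}\|_w+\rho_k^4\|h_k^{(4)}\|_w\lesssim\overline e_k,\label{blocks}\\
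\|w(h_k-h_0)\|_\infty\lesssim\rho_k^{-1/2}2^{-ks}|h|_*.\label{supnorm}
\end{gather}
Moreover, for $j\le n$ and $t\in\mathbb T$,
\begin{equation}\label{pointwise}
2^{js}w(X_t)|\zeta_{j,t}(h)|\preceq m|h|_*\quad\textrm{on}\quad\Omega_{N,t}.
\end{equation}
\end{lemma}

\begin{proof}
For $k\ge n$, $h_k=h$ and $e_k=4^{n-k}e_n$. As $0<s<2$, (\ref{Hardy}) follows from Young's inequality for sequences. Next,
\[
h_j-h_{j-1}=\Theta(\rho_jD)\rho_j^2h_{j+1}''\quad{\rm with}\quad\Theta(z):=\frac{\phi(2z)-\phi(z)}{z^2}.
\]
Apply (\ref{multiplier}). Summing over $j>k$ bounds $\|h-h_k\|_w$, and summing over $1\le j\le k$ gives (\ref{supnorm}) because $s<1/2$. The bounds on $h_k^{(3)}$ and $h_k^{(4)}$ follow from (\ref{multiplier}) applied to $h_k''$, with the symbols $z\phi(z/2)$ and $z^2\phi(z/2)$. For $x\in J$, since $\nu(h)=0$,
\[
h_k'(x)=\nu(h_k-h)+\int_IK(x')\Big(\int_{x'}^xh_k''\Big)dx'.
\]
As $w=1$ on $I$ and $w\ge w(x)$ between $x'$ and $x$, this completes the proof of (\ref{blocks}). Finally, write $h=h_0+(h_n-h_0)$. By (\ref{increments}), (\ref{slow}), (\ref{blocks}) and (\ref{supnorm}),
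\[
2^{js}w(X_t)|\zeta(h)|\preceq2^{js}(\rho_j\rho^{-2}+\rho_n^{-1/2}2^{-ns})|h|_*\lesssim(\rho^{-1}+m^{1/2})|h|_*.\qedhere
\]
\end{proof}

The next proposition is the key step. It says that the instruments determine the curvature of the drift, whatever the past and the input.

\begin{proposition}\label{coercivity}
For every $h\in\mathcal S_m$, $|h|_*\lesssim\|h\|_A$.
\end{proposition}

\begin{proof}
Fix $j\le n$ and $t\in\mathbb T$. Set $k:=j+j_0$, so that $\rho_k=\rho_j/R$, and
\[
F(x,v):=h_k(x+\rho_jv)-h_k(x)-\rho_jvh_k'(x)=\rho_j^2v^2\int_0^1(1-r)h_k''(x+r\rho_jv)dr.
\]
Then,
\begin{equation}\label{decomposition}
\zeta(h)=\zeta(h-h_k)+h_k'(X_t)\zeta(\id)+\int_{-\ell^4}^{\ell^4}\psi_0(u)F(X_t,\Delta_u)du.
\end{equation}
For $|x|\le2$, write
\[
\E_x(V):=\E[K_j(X_t-x)\cos(\Delta_{-a})V\mathbf 1_{\Omega_N}]\quad{\rm and}\quad\pi_t(x):=\E[K_j(X_t-x)]\in[1/L,L].
\]
Steps 1 to 3 treat the three terms of (\ref{decomposition}), and Step 4 sums over the scales.

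\medskip\noindent
{\bf Step 1.} On $\Omega_{N,t}$, for $|u|\le\ell^4$, we have $X_{t+\delta_ju}\in J$ and $w(X_t)\lesssim\ell^{6p}w(X_{t+\delta_ju})$. Since the marginal densities are bounded on $J$,
\begin{equation}\label{high}
\E[w(X_t)^2\zeta(h-h_k)^2\mathbf 1_{\Omega_{N,t}}]^{1/2}\lesssim\ell^{6p}\|h-h_k\|_w\lesssim\ell^{6p}\overline e_k.
\end{equation}
Moreover, $\E_x(V)^2\le L\E[K_j(X_t-x)V^2\mathbf 1_{\Omega_N}]$. So, the norm of $x\mapsto w(x)\E_x(\zeta(h-h_k))$ in $\mathbb L^2([-2,2])$ is $O(\ell^{6p}\overline e_k)$.

\medskip\noindent
{\bf Step 2.} In (\ref{identity}), $\xi^1$ and $\xi^2$ are centered and independent of $\mathcal F_t$. Therefore, by (\ref{blocks}),
\[
w(x)|\E_x(h_k'(X_t)\zeta(\id))|\lesssim\ell^2\delta_j\rho_j^2\sup_Jw|h_k'|\lesssim\ell^2\delta R^2\overline e_k\lesssim\overline e_k.
\]

\medskip\noindent
{\bf Step 3.} Consider
\[
h^*(x):=\rho_j^2\sup_{|x'-x|\le2\ell^6\rho_j}(|h_k''(x')|+\rho_j|h_k^{(3)}(x')|).
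\]
For $|x'-x|\le\rho_j$ and $|v|\le\ell^6$,
\begin{equation}\label{Lipschitz}
(|F|+|\partial_vF|+\rho_j|\partial_xF|)(x',v)\lesssim\ell^{12}h^*(x).
\end{equation}
On an interval of length at least $\rho_j$, any $C^1$ function $f$ satisfies $\sup f^2\lesssim\int(\rho_j^{-1}f^2+\rho_jf'^2)$. Together with (\ref{slow}) and (\ref{blocks}), this gives
\begin{equation}\label{maximal}
\|h^*\|_w\lesssim\ell^{6p+3}R^4\overline e_k.
\end{equation}
Let us show that the position is almost independent of the local increments, in the sense that for $|u|\le\ell^4$,
\begin{equation}\label{decoupling}
\E_x(F(X_t,\Delta_u))=\pi_t(x)\E[\cos(B_{-a})F(x,B_u)]+O(\ell^{17}R^{-4}h^*(x)+N^{-\infty}\|h\|_\circ).
\end{equation}
Set $\tau:=\Lambda\delta_j\le T/3$, $\iota:=\mathfrak c_H\int_{t-\tau}^t(t-r)^\alpha dW_r$ and $\mathcal G:=\mathcal F_{t-\tau}\vee\sigma(\iota)$. The variable $\overline X:=X_{t-\tau}+B_t-B_{t-\tau}$ is $\mathcal G$-measurable, and the Gaussian process $V_u:=\Delta_u^B-\E(\Delta_u^B|\mathcal G)$ is independent of $\mathcal G$. Since $\delta_j|u|\le\tau/2$,
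\[
{\rm var}(\E(\Delta_u^B|\mathcal F_{t-\tau}))=\frac{\mathfrak c_H^2}{\rho_j^2}\int_\tau^\infty((r+\delta_ju)^\alpha-r^\alpha)^2dr\lesssim u^2\Lambda^{2H-2},
\]
and the covariance formula of $B$ gives $|{\rm cov}(\Delta_u^B,B_t-B_{t-\tau})|\lesssim|u|\Lambda^{H-1}\tau^H$. Now, $\iota$ is $B_t-B_{t-\tau}$ minus its conditional expectation given $\mathcal F_{t-\tau}$. So, $|{\rm cov}(\Delta_u^B,\iota)|\lesssim|u|\Lambda^{H-1}\tau^H$ as well, while ${\rm var}(\iota)\asymp\tau^{2H}$. Thus, $\E(\Delta_u^B|\mathcal G)$ is a centered Gaussian variable with standard deviation $O(|u|\Lambda^{H-1})=O(|u|R^{-4})$. By (\ref{increments}), w.o.p.,
\begin{equation}\label{coupling_increments}
|\Delta_u^B-V_u|+|\Delta_u-V_u|\mathbf 1_{|X_t|\le5/2}\lesssim\ell^5R^{-4},
\end{equation}
and the same holds at $-a$.

On $\Omega_N$, if $K_j(X_t-x)$ or $K_j(\overline X-x)$ is nonzero, then $X$ visits $J$, and (\ref{frozen}) gives $|X_t-\overline X|\lesssim\ell\tau=o(\rho_jR^{-4})$. In particular, $|X_t-x|\le2\rho_jR^{-4}$. Since $K_j$ is $R^8\rho_j^{-2}$-Lipschitz,
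\begin{equation}\label{coupling_position}
\E|K_j(X_t-x)-K_j(\overline X-x)|\lesssim\ell\Lambda R^4\delta^{1-H}\lesssim R^{-4}.
\end{equation}
By (\ref{Lipschitz}), (\ref{coupling_increments}) and (\ref{coupling_position}), up to the error allowed in (\ref{decoupling}), $\E_x(F(X_t,\Delta_u))$ is equal to
\[
\E[K_j(\overline X-x)\cos(V_{-a})F(x,V_u)]=\E[K_j(\overline X-x)]\,\E[\cos(V_{-a})F(x,V_u)].
\]
Here, the exceptional events contribute $O(N^{-\infty}\|h\|_\circ)$, because $|F(x,v)|\lesssim m^{3/2}\|h\|_\circ|v|$. The same three inequalities allow us to replace $\overline X$ by $X_t$ in the first factor, and $V$ by $\Delta^B$ in the second one. Since $\Delta^B$ has the distribution of $B$, (\ref{decoupling}) is proved.

\medskip\noindent
{\bf Step 4 (conclusion).} As $\int\psi_0=0$ and $B$ is symmetric,
\[
\int_\R\psi_0(u)\E[\cos(B_{-a})F(x,B_u)]du=\mu(\rho_jD)h_k(x).
\]
Let $\overline\pi\ge1/L$ be the average of $\pi_t$ over $\mathbb T$. By the previous steps and (\ref{maximal}),
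\[
\|2^{-js}(Ah)_j-\overline\pi w\mu(\rho_jD)h_k\|_{\mathbb L^2([-2,2])}\lesssim\ell^{6p+20}\overline e_{j+j_0}+N^{-2}\|h\|_\circ.
\]
Moreover, $\|w\mathbf 1_{|x|>2}\|_2\lesssim\rho^p\le N^{-3}$ and $\|\mu(\rho_jD)h_k\|_\infty\lesssim m^{1/2}\|h\|_\circ$. By Lemma \ref{filters}.(3), the function $\Theta(z):=-z^2\phi(z)/\mu(z)$ belongs to $C_c^\infty(\R)$, and $\rho_j^2h_j''=\Theta(\rho_jD)\mu(\rho_jD)h_k$. So, by (\ref{multiplier}),
\[
e_j\lesssim\|\mu(\rho_jD)h_k\|_w\lesssim2^{-js}\|(Ah)_j\|_2+\ell^{6p+20}\overline e_{j+j_0}+N^{-2}\|h\|_\circ.
\]
Multiply by $2^{js}$, sum the squares over $j\le n$ and use (\ref{Hardy}):
\[
|h|_*\lesssim\|Ah\|+\ell^{6p+20}R^{-s}|h|_*+N^{-1}\|h\|_\circ.
\]
Since $\ell^{6p+20}R^{-s}\le1/\ell$, the middle term is absorbed by the left-hand side.
\end{proof}

Let $\varphi$ be a $2\pi$-periodic extension of $(b_0-\theta_0\id)_{|J}$ with $\|\varphi\|_{C^\beta}\lesssim1$. Then $\nu(\varphi)=0$. By Jackson's theorem, after subtracting a multiple of $\sin$, there exists $\varphi_m\in\mathcal S_m$ such that $\|\varphi-\varphi_m\|_\infty\lesssim m^{-\beta}$. Note that $m^{-\beta}\le N^{-1/2}$, because $\gamma>1/5$. Set
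\[
\widehat h:=\widehat b_{\theta_0}-\theta_0\id-\varphi_m,\quad\widehat v:=\widehat\Pi\widehat A\,\id\quad{\rm and}\quad\varsigma:=\frac{\delta^\alpha}{\sqrt{NT}}.
\]
In the sequel, $\mathcal S_m$ is equipped with the Hilbert norm $\|.\|_A$, to which adjoints and norms of linear maps refer.

\begin{proposition}\label{auxiliary_bound}
There exist $c>0$ and an event $\Omega_N'$, which holds w.o.p., such that $\|\widehat v\|_A\le\delta^{2+\alpha+c}$ on $\Omega_N'$ and, uniformly in the deterministic linear form $\mathcal L$ on $\mathcal S_m$,
\[
\E[\mathcal L(\widehat h)^2\mathbf 1_{\Omega_N'}]\lesssim\|\mathcal L\|^2\varsigma^2
\quad\textrm{and}\quad
|\mathcal L(\widehat h)|\lesssim\ell\|\mathcal L\|\varsigma\quad\textrm{w.o.p.}
\]
\end{proposition}

\begin{proof}
{\bf Step 1 (the design).} Each component of $h\mapsto\mathbb M(\zeta(h))$ is a time average of rank one operators. By (\ref{pointwise}) and Proposition \ref{coercivity}, its Hilbert-Schmidt norm is $\preceq m^{3/2}$ on $\Omega_N$. So, by (\ref{Bernstein}), $\eta:=\|\widehat A-A\|\preceq m^{3/2}N^{-1/2}$ w.o.p. Define $\mathcal R$ by $\langle\mathcal Rh,\overline h\rangle_A=N^{-2}\langle h,\overline h\rangle_\circ$. Then $A^*A+\mathcal R$ is the identity, $\widehat\Pi=(\widehat A^*\widehat A+\mathcal R)^{-1}\widehat A^*$ and $\|\mathcal R\varphi_m\|_A\le N^{-1}\|\varphi_m\|_\circ$. Therefore, w.o.p.,
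\begin{equation}\label{design}
\|\widehat\Pi-A^*\|\lesssim\eta,\quad\|\widehat\Pi\|\le2\quad{\rm and}\quad\|\widehat\Pi\widehat A\varphi_m-\varphi_m\|_A\lesssim N^{-1}\le\varsigma.
\end{equation}

\medskip\noindent
{\bf Step 2 (the noise).} Let $Z:=\mathbb M((\rho_j\delta_j^{-1}\xi^0_{j,t}))$. For $\mathbf u\in\mathbb H$, consider the adapted processes
\[
U_j(t):=\mathbf 1_{\mathbb T}(t)\cos(\Delta_{-a})(K_j*(w\mathbf u_j))(X_t),
\]
which satisfy $\E[U_j(t)^2]\le L\|\mathbf u_j\|_2^2$. Since $\chi_0$ is supported in $\R_+$ and $2^{js}\delta_j^\alpha=\delta^\alpha$, the stochastic Fubini theorem gives the It\^o integral
\[
\langle\mathbf u,Z\rangle=\frac{3\delta^\alpha}{T}\int\sum_{j=0}^n\big(\delta_j^{-1}\chi_0(./\delta_j)*U_j\big)(r)dW_r.
\]
The sequence $(\delta_j)$ is geometric, so $\sup_\omega\sum_j|\mathfrak F\chi_0(\delta_j\omega)|^2\lesssim1$. By the It\^o and Plancherel isometries, $Z$ is centered and
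\begin{equation}\label{variance}
\E[\langle\mathbf u,Z\rangle^2]\lesssim N\varsigma^2\|\mathbf u\|^2.
\end{equation}
The same computation at fixed $j$ and $x$ gives $\E[Z_j(x)^2]\lesssim N\varsigma^2\|K_j\|_2^2$, so that $\E\|Z\|^2\preceq mN\varsigma^2$. On $\Omega_N$, (\ref{crude}) gives $\|Z\|\preceq\delta^\alpha(\rho_n\delta_n)^{-1/2}\lesssim m^{3/2}N^{1/2}\varsigma$. By (\ref{Bernstein}), for each fixed $\mathbf u$, the empirical mean $\overline Z$ satisfies w.o.p.
\begin{equation}\label{deviation}
\|\overline Z\|\preceq m^{1/2}\varsigma\quad{\rm and}\quad|\langle\mathbf u,\overline Z\rangle|\lesssim\ell\varsigma\|\mathbf u\|.
\end{equation}

\medskip\noindent
{\bf Step 3 (bounds on $\widehat h$).} By (\ref{regression}) and (\ref{crude}), w.o.p., $\widehat y-\theta_0\widehat A\,\id=\widehat A\varphi_m+\overline Z+\mathcal E$ with
\[
\|\mathcal E\|\preceq\rho_n^{-1/2}2^{ns}m^{-\beta}\asymp\delta^\alpha m^{1/2+s-\beta}.
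\]
As $\beta-s-1/2\ge(3H+1)/(2H)$ and $\gamma>H/(3H+1)$, we get $\|\mathcal E\|\le\varsigma$. As $\gamma<1/4$, we also have $\eta\|\overline Z\|\le\varsigma$. So, by (\ref{design}), $\|\widehat h-A^*\overline Z\|_A\lesssim\varsigma$ w.o.p. Since $\|A\|\le1$, $\mathcal L(A^*\overline Z)=\langle\mathbf u,\overline Z\rangle$ for a deterministic $\mathbf u$ with $\|\mathbf u\|\le\|\mathcal L\|$. Both bounds on $\mathcal L(\widehat h)$ follow from (\ref{variance}) and (\ref{deviation}).

\medskip\noindent
{\bf Step 4 (bound on $\widehat v$).} By (\ref{identity}), and since $(\xi^1,\xi^2)$ is centered and independent of $\mathcal F_t$, $\|A\,\id\|\preceq\delta\rho^2$. By (\ref{crude}), $\|\mathbb M(\zeta(\id))\|\preceq\rho^{1/2}$ on $\Omega_N$. Thus, w.o.p.,
\[
\|\widehat v\|_A\le2\|\widehat A\,\id\|\preceq\delta\rho^2+(\rho/N)^{1/2}\le\delta^{1+2H}+\delta^{2+H/2}.
\]
Both exponents exceed $2+\alpha$, because $1/2<H<1$.
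\end{proof}

\section{Existence of, and risk bound on, the calculable estimator $\widetilde b$}\label{sec_upper}
The slope $\theta_0$ is estimated from the second half of the sample, at the scale $j=0$ and the time $t=T/2$, which are fixed in this section. By (\ref{regression}), the normalized residual of the true drift has unit variance. So, consider
\[
\widehat Q(\theta):=\frac1N\sum_{i=N+1}^{2N}\mathbf 1_{X_t^i\in I}\Big[\frac{\delta^2}{\rho^2}\big(y^i-\zeta^{(i)}(\widehat b_\theta)\big)^2-1\Big],
\]
where $y^i$ and $\zeta^{(i)}$ are the statistics $y$ and $\zeta$ of the copy $X^i$. This is a polynomial of degree at most $2$ in $\theta$. Let $\widehat\theta$ be its smaller root if it has two distinct real roots, and $\widehat\theta:=0$ otherwise.

\begin{proposition}\label{slope}
If $\kappa$ is large enough, then w.o.p., $\widehat Q$ has two distinct real roots and
\[
|\widehat\theta-\theta_0|\preceq N^{-1/2}\delta^{-2}.
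\]
\end{proposition}

\begin{proof}
Set $z(h):=\delta\rho^{-1}\zeta(h)$ and $\mathbb I:=\mathbf 1_{\Omega_N\cap\{X_t\in I\}}$. Let $\mathbb P_N$ be the empirical mean over the second half of the sample.

\medskip\noindent
{\bf Step 1.} Let $h\in\mathcal S_m$. By (\ref{decomposition}) with $j=0$, together with (\ref{identity}), (\ref{blocks}), (\ref{high}), (\ref{Lipschitz}) and (\ref{maximal}),
\[
\E[\mathbb I(\zeta(h)-\rho h_{j_0}'(X_t)\xi^1)^2]^{1/2}\preceq|h|_*\quad{\rm and}\quad\sup_I|h_{j_0}'|\preceq\rho^{-2}|h|_*.
\]
Moreover, $\E(\xi^0\xi^1|\mathcal F_t)=0$. So, by (\ref{pointwise}) and Proposition \ref{coercivity},
\begin{equation}\label{three_bounds}
|\E[\mathbb I\xi^0z(h)]|\preceq\frac\delta\rho\|h\|_A,\quad
\E[\mathbb Iz(h)^2]^{1/2}\preceq\frac{\delta}{\rho^2}\|h\|_A,\quad
\mathbb I|z(h)|\preceq\frac{\delta m}{\rho}\|h\|_A.
\end{equation}
By (\ref{Bernstein}), the linear form $h\mapsto\mathbb P_N[\mathbb I\xi^0z(h)]$ has norm $\preceq\delta/\rho$ w.o.p. This form, and the $N$ forms $h\mapsto\mathbb Iz(h)$ attached to the second half of the sample, are independent of the first half. Apply Proposition \ref{auxiliary_bound} conditionally on them. Since $\delta\varsigma/\rho\le N^{-1/2}$, w.o.p.,
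\begin{equation}\label{first_stage_h}
|\mathbb P_N[\mathbb I\xi^0z(\widehat h)]|\preceq N^{-1/2},\quad\textrm{and}\quad\mathbb I|z(\widehat h)|\preceq mN^{-1/2}\textrm{ for all these copies.}
\end{equation}
Next, $\|\widehat v\|_A\le\delta^2$ w.o.p. Using also (\ref{three_bounds}) and (\ref{Bernstein}) conditionally on the first half, w.o.p.,
\begin{equation}\label{first_stage_v}
|\mathbb P_N[\mathbb I\xi^0z(\widehat v)]|\preceq\delta^{3-H}\quad{\rm and}\quad\mathbb P_N[\mathbb Iz(\widehat v)^2]\preceq\delta^{6-4H}+\delta^4m^2N^{-1/2}.
\end{equation}
Both quantities are $o(\delta^2)$.

\medskip\noindent
{\bf Step 2.} We have $\widehat b_{\theta_0+x}=\widehat b_{\theta_0}+x(\id-\widehat v)$, and $b_0-\widehat b_{\theta_0}=\varphi-\varphi_m-\widehat h$ on $J$. So, by (\ref{regression}), w.o.p., $\widehat Q(\theta_0+x)=Q_0-2Q_1x+Q_2x^2$, where
\begin{gather*}
Q_0:=\mathbb P_N[\mathbb I((\xi^0+d)^2-1)],\quad Q_1:=\mathbb P_N[\mathbb I(\xi^0+d)z(\id-\widehat v)],\\
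Q_2:=\mathbb P_N[\mathbb Iz(\id-\widehat v)^2]\quad{\rm and}\quad d=-z(\widehat h)+O(N^{-1/2}).
\end{gather*}
Since $\xi^0$ is standard Gaussian and independent of $X_t$, (\ref{Bernstein}) and (\ref{first_stage_h}) give $|Q_0|\preceq N^{-1/2}+m^2/N\lesssim N^{-1/2}$. By (\ref{identity}),
\[
z(\id)=\delta\xi^1+\delta^2b_0'(X_t)\xi^2+o(\delta^2)\quad{\rm when}\quad\mathbb I=1.
\]
So, by (\ref{covariances}) and (\ref{Bernstein}), and since $N^{-1/2}\le\delta^2$, w.o.p.,
\begin{align*}
\mathbb P_N[\mathbb Iz(\id)^2]&=\mathfrak k\delta^2\mathbb P(X_t\in I)+o(\delta^2),\\
\mathbb P_N[\mathbb I\xi^0z(\id)]&=-\mathfrak k\delta^2\E[b_0'(X_t)\mathbf 1_{X_t\in I}]+o(\delta^2).
\end{align*}
By (\ref{first_stage_v}), $Q_2$ has the first of these expansions. As $\gamma<1/4$ and $\delta\ge N^{-1/4}$, (\ref{first_stage_h}) gives $\mathbb I|d|=o(\delta)$ for all the copies. By the Cauchy-Schwarz inequality and (\ref{first_stage_v}), $Q_1$ has the second expansion. Assumption \ref{model} then shows that $Q_1$ and $Q_2$ are positive and of order $\delta^2$. This is the only place where dissipativity is used.

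If $\kappa$ is large enough, then $Q_0=o(\delta^2)$. So, there are two distinct real roots, and
\[
|\widehat\theta-\theta_0|=\frac{|Q_0|}{Q_1+(Q_1^2-Q_0Q_2)^{1/2}}\preceq N^{-1/2}\delta^{-2}.\qedhere
\]
\end{proof}

The dimension $m$ was taken large in order to make the bias negligible, so a last smoothing is needed. Let $j^*$ be the smallest $j\in\mathbb N$ such that
\[
\rho_j\le\mathfrak h:=(NT)^{-\frac{1}{2\beta+1/H-1}},
\]
and let $\mathcal L_x(h):=S_{j^*}h(x)-S_{j^*}h(0)$. For $x\in I$, our estimator $\widetilde b(x)$ is the projection on $[-L,L]$ of
\[
\widehat\theta x+\mathcal L_x(\widehat\Pi(\widehat y-\widehat\theta\widehat A\,\id)).
\]
If $N$ is too small for the previous results, or if $NT^4<\ell^\kappa$, we set $\widetilde b:=0$. The estimator does not involve the densities of $X$, the input or the distribution of the past.

\begin{theorem}\label{upper_bound}
Let $H\in(1/2,1)$ and $\beta\ge3$. There exist $\kappa>0$, only depending on $H$ and $\beta$, and $\mathfrak c_{\ref{upper_bound}}>0$, only depending on $H,\beta,L$ and $(L_k)$, such that for every $N\ge2$ and $T\in(0,1]$,
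\[
\sup_{\Sigma_T}\sup_{x\in I}\E\big[(\widetilde b(x)-b_0(x)+b_0(0))^2\big]\le
\mathfrak c_{\ref{upper_bound}}\min\Big\{1,\frac{\log(N)^\kappa}{NT^4}+(NT)^{-\frac{2\beta}{2\beta+1/H-1}}\Big\}.
\]
\end{theorem}

\begin{proof}
The target belongs to $[-L,L]$. So, the projection does not increase the error, which is at most $2L$. This settles the cases where $\widetilde b=0$, and allows us to discard events of probability $O(N^{-\infty})$. Before the projection, the error is
\[
(\widehat\theta-\theta_0)x-(\widehat\theta-\theta_0)\mathcal L_x(\widehat v)+\mathcal L_x(\widehat h)+[\mathcal L_x(\varphi_m)-\varphi(x)+\varphi(0)].
\]
As $\phi=1$ near $0$, the kernel of $S_{j^*}$ has integral $1$ and all its other moments are zero. So, the bracket is $O(m^{-\beta}+\rho_{j^*}^\beta)=O(N^{-1/2}+\mathfrak h^\beta)$.

By Propositions \ref{auxiliary_bound} and \ref{slope}, the second term is $\preceq\|\mathcal L_x\|\delta^{\alpha+c}N^{-1/2}$, and so it is $O(\|\mathcal L_x\|\varsigma)$. The third one has mean square $O(\|\mathcal L_x\|^2\varsigma^2)$ on $\Omega_N'$. By (\ref{blocks}), (\ref{supnorm}) and Proposition \ref{coercivity},
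\[
\|\mathcal L_x\|\lesssim\rho^{-2}+\rho_{j^*}^{-1/2}2^{-j^*s}\mathbf 1_{j^*\ge1}.
\]
If $j^*\ge1$, then $\rho_{j^*}\ge\mathfrak h/2$. Since $2s-1=1-1/H$,
\[
\|\mathcal L_x\|^2\varsigma^2\lesssim\frac{1}{NT\delta^{1+2H}}+\frac{\mathfrak h^{1-1/H}}{NT}\le\frac{1}{N\delta^4}+\mathfrak h^{2\beta}.
\]
Finally, w.o.p.,
\[
(\widehat\theta-\theta_0)^2+\frac1{N\delta^4}\preceq\frac1{N\delta^4}\preceq\frac{1}{NT^4}+N^{4\varepsilon-1}.
\]
Since $N^{5\varepsilon-1}=N^{-2\beta/(2\beta+1/H-1)}\le\mathfrak h^{2\beta}$, the last term is $O(\mathfrak h^{2\beta})$ even with its logarithmic factor.
\end{proof}

\section{A minimax lower bound}\label{sec_lower}

\begin{theorem}\label{lower_bound}
Let $H\in(1/2,1)$, $\beta\ge3$ and $x\in I\setminus\{0\}$. If $L$ is larger than a constant only depending on $H$, then there exists $\mathfrak c_{\ref{lower_bound}}>0$, only depending on $H,\beta$ and $x$, such that for every $N\ge1$, every $T\in(0,1]$ and every estimator $\overline b$ computed from $N$ copies observed on $[0,T]$,
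\[
\sup_{\Sigma_T}\E\big[(\overline b-b_0(x)+b_0(0))^2\big]\ge
\mathfrak c_{\ref{lower_bound}}\min\Big\{1,\frac{1}{NT^4}+(NT)^{-\frac{2\beta}{2\beta+1/H-1}}\Big\}.
\]
The supremum may be restricted to the models such that $g=0$, $b_0(0)=0$, $b_0'\le-1/2$ on $\R$ and $X_0$ is Gaussian.
\end{theorem}

\begin{proof}
By Le Cam's two-point method (Tsybakov \cite{T09}, Theorem 2.2), if the Kullback divergence between the path distributions of two models is at most $1/N$, then the risk is at least a universal constant times the squared difference of their targets. Steps 1 and 2 give the first term, and Step 3 the second one.

\medskip\noindent
{\bf Step 1 (a past which hides the slope).} For $\theta\in[1,2]$, let $Y_t:=\int_{-\infty}^te^{-\theta(t-r)}dB_r$. This process is stationary, and its spectral density is a constant times $|\omega|^{1-2H}/(\theta^2+\omega^2)$ (Cheridito et al. \cite{CKM03}). So, its covariance function $r_\theta$ is even and solves $\theta^2r_\theta-r_\theta''=H(2H-1)|t|^{2H-2}$ in the sense of distributions. The same is true of
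\[
\Upsilon_\theta(t):=-\frac{\Gamma(2H+1)}{2}\sum_{k\ge0}\frac{\theta^{2k}|t|^{2H+2k}}{\Gamma(2H+2k+1)}.
\]
Therefore, $r_\theta(t)=\Upsilon_\theta(t)+v_\theta\cosh(\theta t)$, where $v_\theta:=r_\theta(0)=v_1\theta^{-2H}$.

The functions $|r|^{\alpha-k}$, $k=1,2,3$, are linearly independent on $[-2,-1]$. So, by (\ref{MVN}), there exist Wiener integrals $\eta_1,\eta_2,\eta_3$ over $[-2,-1]$ such that the smooth functions $t\in[0,1]\mapsto\E(\eta_kB_t)$ have derivatives $t^{k-1}+O(t^3)$. Let $\mathfrak v\ge1$, let $\overline\theta\in[1,2]$ satisfy $\mathfrak v|\theta-\overline\theta|\le1$, and set
\[
u^*(t):=\frac{\mathfrak v}{2}e^{-\overline\theta t}-\frac{v_\theta}{2}e^{\theta t}.
\]
Let $\lambda_1+\lambda_2t+\lambda_3t^2$ be the Taylor polynomial at $0$ of
\[
(u^*)'(t)+\theta u^*(t)=\frac{\mathfrak v}{2}(\theta-\overline\theta)e^{-\overline\theta t}-\theta v_\theta e^{\theta t},
\]
and let $U_1:=\sum_k\lambda_k\eta_k$. The $\lambda_k$'s are bounded independently of $\mathfrak v$. So, we can fix $\mathfrak v$, only depending on $H$, such that $\mathfrak v-\E[(Y_0+U_1)^2]\ge1$ for all admissible $\theta,\overline\theta$. Let $U_2$ be a centered Gaussian variable with this variance, $\mathcal F_0$-measurable and independent of $W$. Then,
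\[
X_t:=Y_t+e^{-\theta t}(U_1+U_2)
\]
solves (\ref{main_equation}) with $b_0=-\theta\,\id$ and $g=0$. The variance of $X_t$ lies between two positive constants only depending on $H$, so this model belongs to $\Sigma_T$ when $L$ is large enough.

The covariance function of $X$ is $r_\theta(t-t')+e^{-\theta t}u(t')+e^{-\theta t'}u(t)$, with
\[
u(t):=\E(U_1Y_t)+\tfrac12e^{-\theta t}\E[(U_1+U_2)^2].
\]
Since $\E(X_0^2)=\mathfrak v$, we have $u(0)=u^*(0)$. Moreover, $u'+\theta u=\frac{d}{dt}\E(U_1B_t)$. Thus, $u-u^*$ is a smooth function of $(\theta,\overline\theta,t)$ which is $O(t^4)$. So, the covariance function is
\[
C_{\theta,\overline\theta}(t,t')=\Upsilon_\theta(t-t')+\frac{\mathfrak v}{2}\big(e^{-\theta t-\overline\theta t'}+e^{-\overline\theta t-\theta t'}\big)+\mathfrak r(\theta,\overline\theta,t,t'),
\]
where $\mathfrak r$ is smooth and its derivatives of order at most $3$ in $(t,t')$ vanish at $(0,0)$.

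Now, exchange $\theta$ and $\overline\theta$. The middle term does not change, and neither does the first term of the series $\Upsilon_\theta$. As $3<2H+2<4$, the function $E:=C_{\overline\theta,\theta}-C_{\theta,\overline\theta}$ is $C^3$ on $[0,T]^2$, where
\begin{equation}\label{difference}
|\nabla^kE|\lesssim|\theta-\overline\theta|T^{2H+2-k}\ ;\ k\in\{0,1,2,3\}.
\end{equation}

\medskip\noindent
{\bf Step 2 (the divergence).} Let $\mathbb W$ be the $\mathbb L^2$-Sobolev space of order $H+1/2$ on $\R$. By (\ref{difference}), $E(T.,T.)$ extends from $[0,1]^2$ to an element of the Sobolev space of order $3$ on $\R^2$, with norm $O(|\theta-\overline\theta|T^{2H+2})$. This space embeds in $\mathbb W\otimes\mathbb W$ because $2H+1\le3$, and the dilation $f\mapsto f(./T)$ has norm at most $T^{-H}$ on $\mathbb W$. So, $E$ has an extension such that
\[
\|E\|_{\mathbb W\otimes\mathbb W}\lesssim|\theta-\overline\theta|T^2.
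\]
Let $\mathfrak m$ be a finitely supported signed measure on $[0,T]$, and $\mathfrak e:=\int e^{-\theta t}\mathfrak m(dt)$. The variance of $U_1$ is bounded, that of $U_2$ is at least $1$, and the spectral density of $Y$ is at least a constant times $(1+\omega^2)^{-H-1/2}$. Therefore,
\[
{\rm var}\Big(\int Xd\mathfrak m\Big)\ge{\rm var}\Big(\int Yd\mathfrak m+\mathfrak eU_1\Big)+\mathfrak e^2\gtrsim{\rm var}\Big(\int Yd\mathfrak m\Big)\gtrsim\|\mathfrak m\|_{\mathbb W'}^2.
\]
Fix a finite set of times, and a basis $(\mathfrak m_i)$ of the measures supported on it which is orthonormal for $C_{\theta,\overline\theta}$. By the previous inequality and duality, $f\mapsto(\int fd\mathfrak m_i)_i$ has norm $O(1)$ from $\mathbb W$ into the Euclidean space. So, the matrix $\mathbf E:=(\int E\,d(\mathfrak m_i\otimes\mathfrak m_{i'}))_{i,i'}$ satisfies $\|\mathbf E\|_{\rm HS}\lesssim|\theta-\overline\theta|T^2$.

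In these coordinates, the two models have the distributions $\mathcal N(0,{\rm Id}+\mathbf E)$ and $\mathcal N(0,{\rm Id})$. Their divergence is at most $\|\mathbf E\|_{\rm HS}^2$ when $\|\mathbf E\|_{\rm HS}\le1/2$. Taking the supremum over the finite sets of times, the divergence between the path distributions is $O(|\theta-\overline\theta|^2T^4)$ when $|\theta-\overline\theta|$ is small. The choice $\theta=1$ and $\overline\theta=1+c(1\wedge(NT^4)^{-1/2})$, with $c>0$ small, gives a lower bound of order $1\wedge(NT^4)^{-1}$.

\medskip\noindent
{\bf Step 3 (the nonparametric term).} If $\mathfrak h>T^H$, then $\mathfrak h^{2\beta}=\mathfrak h^{1-1/H}/(NT)\le(NT^4)^{-1}$, and Step 2 is enough. So, assume that $\mathfrak h\le T^H$. Let $X_0$ be standard Gaussian and independent of $W$, and $g=0$. Consider the drifts $-\id$ and $-\id+f$, where
\[
f:=c\mathfrak h^\beta k((.-x)/\mathfrak h)\quad{\rm with}\quad k\in C_c^\infty((-|x|,|x|))\quad{\rm and}\quad k(0)=1.
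\]
For $c>0$ small and $L$ large, both models belong to $\Sigma_T$ by Example \ref{examples}.(3). Their targets differ by $c\mathfrak h^\beta$.

Let $X$ be the solution with drift $-\id$. By (\ref{MVN}), it also solves the equation with drift $-\id+f$ when $dW_t$ is replaced on $[0,T]$ by $dW_t-V_tdt$, where $V$ is the adapted process given by the Marchaud derivative
\[
V_t:=\frac{1}{\mathfrak c_H\Gamma(1+\alpha)\Gamma(1-\alpha)}\Big(\frac{f(X_t)}{t^\alpha}+\alpha\int_0^t\frac{f(X_t)-f(X_r)}{(t-r)^{1+\alpha}}dr\Big).
\]
Conditionally on $\mathcal F_0$, the divergence of a Brownian motion with adapted drift $-V$ from Wiener's measure is at most $\frac12\E(\int_0^TV_t^2dt|\mathcal F_0)$ (see Lehec \cite{L13}). So, the divergence between the two models is at most $\frac12\int_0^T\E(V_t^2)dt$.

Given $B$, every convex combination of $X_r$ and $X_t$ is an affine function of $X_0$ with slope in $[e^{-1},1]$. Moreover, $|X_t-X_r|$ is at most $|t-r||X_0|$ plus a function of $B$ whose $\mathbb L^2$-norm is $O(|t-r|^H)$. Integrating first with respect to $X_0$,
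\[
\E[f(X_t)^2]\lesssim\|f\|_2^2\quad{\rm and}\quad\E[(f(X_t)-f(X_r))^2]\lesssim\|f\|_2^2\wedge(|t-r|^{2H}\|f'\|_2^2).
\]
By Minkowski's inequality, with constants now depending on $x$,
\[
\E(V_t^2)^{1/2}\lesssim c\mathfrak h^{\beta+1/2}\Big(t^{-\alpha}+\int_0^\infty\Big(1\wedge\frac{r^H}{\mathfrak h}\Big)\frac{dr}{r^{1+\alpha}}\Big)\lesssim c\mathfrak h^{\beta+1/2}(t^{-\alpha}+\mathfrak h^{-s}).
\]
As $T^{-\alpha}\le\mathfrak h^{-s}$, the divergence is $O(c^2T\mathfrak h^{2\beta+1-2s})=O(c^2/N)$. For $c$ small, this gives a lower bound of order $\mathfrak h^{2\beta}$.
\end{proof}

\noindent
{\bf Remarks:}
\begin{itemize}
\item The threshold $N^{-1/4}$ is due to the unknown past. If $g=0$ and $X_0$ is independent of $B$, then $(X_T-X_0)/T=b_0(X_0)+B_T/T+O_{\mathbb L^2}(T^H)$ for bounded $X_0$. This is a regression with noise variance $T^{2H-2}$, so local averages are consistent as soon as $T\to0$ and $NT^{2-2H}\to\infty$. Theorem \ref{lower_bound} does not apply either when $X$ is {\it known} to be stationary, since the distribution of $X_0$ then carries information on $b_0$.

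\item The horizon $T=N^{-1/(4H)}$ proposed in \cite{M23b} satisfies $NT^4\to0$, so no estimator is uniformly consistent on $\Sigma_T$ at this horizon. In fact, Theorem 4.7 of \cite{M23b} (arXiv version of July 2023), which concerns stationary copies, cannot hold as stated. We use the notations of that paper and fix $m$. Each coefficient of $f\Phi_m(\varphi)$, $\varphi\in\mathcal S_{m,\mathfrak c}$, is the sum of
\[
\frac1{NT}\sum_{i=1}^N(\overline\varphi_j(X_T^i)-\overline\varphi_j(X_0^i))
\]
and of a term which is $O(T^{2H-1})$ uniformly in $\varphi$. By stationarity, the first term is centered, and its variance is $O(N^{-1}T^{-2})$. So, the fixed point estimator tends to $0$ in mean square when $V(N,T)\to0$. The theorem would then give $\|b_0\|_{f^2}^2\le2\|b_m-b_0\|_{f^2}^2$ for every $m$, which is false for the trigonometric basis and $m$ large. The gap is in Proposition 2.4 of \cite{M23b}, where the Malliavin derivative of $X_0$ is set to $0$, although the past of $B$ is correlated with its future.

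\item Our results concern scalar equations with $H>1/2$, continuous observations and a known smoothness $\beta\ge3$. The tuning constants were chosen for the proofs, and not for numerical use. We do not know whether a logarithmic factor is necessary in the first term of (\ref{intro_bound}).
\end{itemize}

\end{document}
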